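# A Beltrami theorem for subspace updates under rank-one modifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zimmermann showed that a rank-one modification $X+tab^T$ moves the subspace $\operatorname{ran}(X)$ along a geodesic of the canonical metric on the Grassmann manifold $Gr(n,p)$. We determine which other metrics have this property, for $2\le p\le n-2$. A smooth Riemannian metric on $Gr(n,p)$ has it if and only if it is a multiple of the angle metric of a quadratic form in the Plücker coordinates. This form need not come from an inner product on $\mathbb R^n$, and it cannot always be chosen semidefinite. On connected open subsets, the only further solutions are the hyperbolic and flat counterparts of these metrics. We count the parameters of the family and show that an update can be a geodesic while being far from a shortest path.

For smooth reversible Finsler metrics on $Gr(n,p)$ with the same property, one constant and one function encode the lengths of all updates. These lengths can always be obtained by counting the complementary subspaces that an update crosses, with a smooth signed measure, exactly when $\min(p,n-p)=2$.

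## 1. Introduction

Let $X\in\mathbb R^{n\times p}$ have full column rank, and let $a\notin\operatorname{ran}(X)$ and $b\ne0$. Zimmermann [18] proved that the update from $\operatorname{ran}(X)$ to $\operatorname{ran}(X+ab^T)$ follows a geodesic on the Grassmann manifold. From this he obtained closed formulas for the new basis and for the subspace distance.

The curve $t\mapsto\operatorname{ran}(X+tab^T)$ is defined without any inner product. It is therefore a geodesic for the Grassmann metrics of all inner products on $\mathbb R^n$ at once. This suggests the converse question: *in which geometries are all rank-one updates geodesics?* The main contribution of this note is a complete answer for smooth Riemannian metrics.

### 1.1. Main result: The metric formula

Let $2\le p\le n-2$, and let $\xi=\xi(X)$ be the vector of $p\times p$ minors of $X$. For a quadratic form $Q$ in $\xi$, set

$$
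g_Q=\frac{Q(\xi)\,Q(d\xi)-Q(\xi,d\xi)^2}{Q(\xi)^2}.
$$

Let $g$ be a smooth Riemannian metric on a connected open set $\Omega\subset Gr(n,p)$. We prove that all rank-one updates are geodesics of $g$, up to parametrization, if and only if

$$
g=\kappa^{-1}g_Q,\qquad \kappa\ne0,\quad Q(\xi)>0\text{ on }\Omega, \tag{1.1}
$$

or

$$
g=Q\Big(d\,\frac{\xi}{\ell(\xi)}\Big),\qquad \ell\text{ linear},\quad \ell(\xi)\neq0\text{ on }\Omega. \tag{1.2}
$$

On the whole Grassmannian, only (1.1) with $\kappa>0$ occurs. This is Theorem 4.4. For example, $Gr(6,3)$ carries a 210-parameter family of such metrics, of which inner products on $\mathbb R^6$ and rescaling account for 21. Finsler metrics are treated in Section 5.

### 1.2. The case $p\in\{1,n-1\}$

In this case the Grassmannian is a projective space, and the updates run through all its lines. For $n\ge3$, the Riemannian question is answered by Beltrami's theorem [5], and the Finsler question is Hilbert's fourth problem [15].

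For all other $p$, the update directions form a cone of dimension $n-1$ in a tangent space of dimension $p(n-p)$, so almost every geodesic is left unprescribed. We assume throughout that $p\ge2$ and $m:=n-p\ge2$.

### 1.3. Notation and preliminaries

Smooth means $C^\infty$. A quadratic form and its symmetric bilinear form share one symbol. For $U^TU=I_p$, we write $[U]=\operatorname{ran}(U)$.

The *Plücker vector* of $X=(x_1,\dots,x_p)$ is $\xi(X)=x_1\wedge\dots\wedge x_p\in V:=\Lambda^p\mathbb R^n$. It is determined by $\operatorname{ran}(X)$ up to a factor, and (1.1) and (1.2) do not depend on that factor.

A *pencil* is a set $\{\mathcal S\mid\mathcal H\subset\mathcal S\subset\mathcal Y\}$ with $\dim\mathcal H=p-1$ and $\dim\mathcal Y=p+1$. Its Plücker vectors fill a two-dimensional subspace of $V$, the *plane of the pencil*. In canonical arc length, a pencil is the curve of [18],

$$
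\gamma(t)=\big[U+((\cos t-1)Uw+\sin t\;q)w^T\big],\qquad t\in\mathbb R/\pi\mathbb Z, \tag{1.3}
$$

where $w$ and $q$ are unit vectors and $U^Tq=0$.

For local computations, we use the chart $B\mapsto\operatorname{ran}\binom{I_p}{B}$, $B\in\mathbb R^{m\times p}$, in some basis of $\mathbb R^n$. Put $\phi(B)=\xi\binom{I_p}{B}$. Up to fixed signs, the entries of $\phi(B)$ are $1$ and the minors of $B$ of all orders. Pencils appear as the lines $B+tv$ with $\operatorname{rank}v=1$.

*The letter $v$ always denotes a rank-one matrix, and a prime on a function denotes $\partial_v$.* In particular, $\phi''=0$. The *rank-one spaces* are

$$
P_b=\{ab^T\mid a\in\mathbb R^m\},\qquad P^a=\{ab^T\mid b\in\mathbb R^p\}.
$$

For a field $h$ of symmetric bilinear forms and any $z\in\mathbb R^{m\times p}$, let

$$
\Gamma_h(v;z)=\partial_vh(v,z)-\tfrac12\partial_zh(v,v).
$$

If $g$ is a metric with Christoffel symbol $\Gamma$, then $\Gamma_g(v;z)=g(\Gamma(v,v),z)$. For functions $\rho$ and $u$, the product rule gives

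$$
\begin{aligned}
\Gamma_{d\rho\,du}(v;z)&=\tfrac12(\rho''\partial_zu+u''\partial_z\rho),\\
\Gamma_{\rho^2h}(v;z)&=\rho^2\Gamma_h(v;z)+2\rho\rho'h(v,z)-\rho\,\partial_z\rho\;h(v,v).
\end{aligned}\tag{1.4}
$$

## 2. Problem statement and review of the state of the art

The curve $t\mapsto\operatorname{ran}(X+tab^T)$ runs through the pencil with $\mathcal H=X(b^\perp)$ and $\mathcal Y=\operatorname{ran}(X,a)$, omitting one point. Every pencil arises in this way.

**Definition 2.1.** A metric on an open set $\Omega\subset Gr(n,p)$ is *update-geodesic* if every arc of a pencil in $\Omega$ is a geodesic up to parametrization.

For a Riemannian metric in a chart, this says that $\Gamma(v,v)$ is always a multiple of $v$.

**Objective.** Find all smooth update-geodesic Riemannian metrics. In the Finsler case, describe the lengths that such metrics assign to updates.

### Review: known update-geodesic metrics

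The canonical metric is $g_Q$ for $Q(\xi(X))=\det(X^TX)$. The pencils are the geodesics of the projective space $\mathbb P(V)$ that stay in the Grassmannian; see [13]. The analogous metrics for indefinite forms on $\mathbb R^n$ are studied in [3].

Calderbank, Slovák and Souček [6] study metrics that are parallel for a Weyl connection of a parabolic geometry, extending the projective theory of [8]. On the Grassmannian, the Weyl connections are $\Gamma(x,y)=x\Upsilon y+y\Upsilon x$ with a $p\times m$ matrix field $\Upsilon$. They satisfy $\Gamma(v,v)=2\operatorname{tr}(\Upsilon v)v$, so these metrics are update-geodesic.

Our condition is strictly weaker. If $\delta$ is a $2\times2$ minor of $B$, then $\operatorname{tr}(dB^TdB)+d\delta^2$ satisfies $\Gamma(v,v)=0$ by (1.4). A Weyl connection with this property has $\Gamma=0$, whereas this metric is not constant. To our knowledge, the update-geodesic metrics have not been classified before.

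## 3. An elementary construction

Let $Q$ be a quadratic form on $V$. Since $\phi''=0$, the pair $f=Q(\phi)$, $h=Q(d\phi)$ solves the *linear* system

$$
\Gamma_h(v;z)=0,\qquad f''=2h(v,v)\qquad\text{for all }v,z. \tag{3.1}
$$

**Proposition 3.1.** *Every Riemannian metric of the form (1.1) or (1.2) is update-geodesic. More precisely,*

$$
\Gamma(v,v)=-2\frac{\rho'}{\rho}\,v, \tag{3.2}
$$

*where $\rho=\sqrt{Q(\phi)}$ or $\rho=\ell(\phi)$, respectively.*

*Proof.* In case (1.1), we have $f=\rho^2$ and $h=d\rho^2+\kappa\rho^2g$. The second equation of (3.1) becomes $\rho''=\kappa\rho\,g(v,v)$. By (1.4), the first then becomes

$$
\kappa\big(\rho^2\Gamma_g(v;z)+2\rho\rho'g(v,z)\big)=0,
$$

which is (3.2).

In case (1.2), put $y=\phi/\rho$. From $\phi''=0$ and $\rho''=0$ we get $y''=-2(\rho'/\rho)y'$. Hence $\Gamma_g(v;z)=Q(y'',\partial_zy)=-2(\rho'/\rho)g(v,z)$. ∎

Thus every inner product on $V$ gives an update-geodesic metric. For instance, positive definite weight matrices $A_1,\dots,A_r$ can be combined through $Q(\xi(X),\xi(Y))=\sum_i\det(X^TA_iY)$.

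## 4. General update-geodesic Riemannian metrics

The plan is to recover $\rho$ and $\kappa$ from the metric, and then to reduce the problem to (3.1). In the three lemmas below, $D\subset\mathbb R^{m\times p}$ is open and convex.

**Lemma 4.1.** *Let $g$ be a smooth update-geodesic Riemannian metric on $D$. There are a constant $\kappa$ and a smooth function $\rho>0$, unique up to a constant factor, such that (3.2) holds and*

$$
\rho''=\kappa\rho\,g(v,v). \tag{4.1}
$$

*The translates of each rank-one space $P$ are totally geodesic and have constant curvature $\kappa$. Moreover, $\partial_x(\rho g)(y,z)$ is symmetric in $x,y,z\in P$.*

*Proof.* The entries $\Gamma_{ij}$ of $\Gamma(ab^T,ab^T)$ are polynomials of bidegree $(2,2)$ in $(a,b)$, and they satisfy $\Gamma_{ij}a_kb_l=\Gamma_{kl}a_ib_j$. Taking $k\ne i$ and $l\ne j$ shows that $a_ib_j$ divides $\Gamma_{ij}$. The quotient is bilinear and independent of $(i,j)$. Hence $\Gamma(v,v)=2\psi(v)v$ for a smooth one-form $\psi$.

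Let $x,y,z\in P$. Polarization gives $\Gamma(x,y)=\psi(x)y+\psi(y)x$. So the translates of $P$ are totally geodesic, with curvature

$$
R(x,y)z=d\psi(x,y)z+S(y,z)x-S(x,z)y,\qquad S(y,z)=\psi(y)\psi(z)-\partial_y\psi(z).
$$

The operator $R(x,y)$ on $P$ is skew-adjoint, and its trace is $(\dim P+1)\,d\psi(x,y)$. Therefore $d\psi$ vanishes on $P$.

The identity $g(R(x,y)z,z)=0$ now reads $S(y,z)g(x,z)=S(x,z)g(y,z)$. Thus every $z\in P$ is an eigenvector of $S$ relative to $g$, and $S=\kappa g$ on $P$. The spaces $P_b$ and $P^a$ share the vector $ab^T$, so $\kappa$ depends only on the base point.

The expression $d\psi(a_1b_1^T,a_2b_2^T)$ vanishes if $a_1=a_2$ or $b_1=b_2$. It therefore changes sign under each of the exchanges $a_1\leftrightarrow a_2$ and $b_1\leftrightarrow b_2$. Since $d\psi$ is a two-form, it also changes sign under their composition. Hence $d\psi=0$, and we can write $\psi=-d\log\rho$. This gives (3.2) and $S=\rho^{-1}\operatorname{Hess}\rho$, and hence (4.1).

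Finally, $\nabla g=0$ yields on $P$

$$
\partial_x(\rho g)(y,z)=\rho\big(\psi(x)g(y,z)+\psi(y)g(x,z)+\psi(z)g(x,y)\big),
$$

which is symmetric. Differentiating $\operatorname{Hess}\rho=\kappa\rho g$ along $P$ therefore gives $d\kappa(x)g(y,z)=d\kappa(y)g(x,z)$. Since $\dim P\ge2$, we may take $y=z\neq0$ orthogonal to $x$, and obtain $d\kappa(x)=0$. Rank-one matrices span $\mathbb R^{m\times p}$, so $\kappa$ is constant. ∎

The central step is to show that (3.1) has no solutions other than those of Section 3.

**Lemma 4.2.** *Every smooth solution $(f,h)$ of (3.1) on $D$ equals $(Q(\phi),Q(d\phi))$ for a quadratic form $Q$ on $V$.*

*Proof.* Let $\mathcal L$ be the space of solutions, and let $\mathcal L_0$ be the subspace obtained from quadratic forms.

*Step 1: The solutions are polynomials of bounded degree.* The equations $\Gamma_h(v;z)=0$ form a homogeneous first-order system with constant coefficients. Its symbol at a complex covector $\zeta\ne0$ is injective. Indeed, suppose that

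$$
2\zeta(v)h(v,z)=\zeta(z)h(v,v)\qquad\text{for all }v,z.
$$

The polynomial $\zeta(ab^T)$ is nonzero, so taking $z=v$ gives $h(v,v)=0$ for all $v$. Then $h(v,z)=0$ for all $v,z$, and so $h=0$.

The maximal minors of the symbol thus have no common zero except $\zeta=0$. Viewed as differential operators, they annihilate every entry of a solution $h$, by Cramer's rule. By the Nullstellensatz, their ideal contains all monomials of some degree $N$. So $h$ is a polynomial of degree less than $N$. The second equation gives $\partial_v^{N+2}f=0$ in all coordinate directions, so $f$ is also a polynomial of bounded degree.

*Step 2: The Lie algebra $\mathfrak{sl}(n)$ acts on $\mathcal L$.* On the cone $\hat D=\{s\phi(B)\mid s>0,\ B\in D\}\subset V$, consider

$$
\hat h=f\,ds^2+s\,ds\,df+s^2h.
$$

We claim that this identifies $\mathcal L$ with the space of symmetric two-tensor fields on $\hat D$ that have two properties:

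* They are homogeneous of degree two under scaling.
* Every affinely parametrized segment in the plane of a pencil is a critical curve of the energy $\int\hat h(\dot\xi,\dot\xi)\,dt$.

A homogeneous tensor has the form $f\,ds^2+2s\,ds\,\beta+s^2h$. On radial segments, the Euler–Lagrange equation for $B$ says that $2\beta=df$. Given this, the Lagrangian differs by a total derivative from

$$
s^2h(\dot B,\dot B)-s\ddot sf.
$$

The segments in question are the curves $B=B_0+\tau(t)v$ with $\ddot s=0$ and $s\ddot\tau+2\dot s\dot\tau=0$. Along them, the Euler–Lagrange equations for $B$ and for $s$ reduce to

$$
2s^2\dot\tau^2\,\Gamma_h(v;z)=0,\qquad s\dot\tau^2\big(2h(v,v)-f''\big)=0.
$$

This proves the claim.

The group $SL(n)$ acts linearly on $V$ and permutes the planes of pencils. Both properties are linear and local, so they are preserved by Lie derivatives along this action. Hence $\mathcal L$ is an $\mathfrak{sl}(n)$-module. The subspace $\mathcal L_0$ consists of the tensors $\hat h=Q(d\xi)$, so it is a submodule.

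*Step 3: $\mathcal L=\mathcal L_0$.* By Step 1 and Weyl's complete reducibility theorem, $\mathcal L=\mathcal L_0\oplus\mathcal L_1$ for a submodule $\mathcal L_1$. The matrices $\left(\begin{smallmatrix}I&0\\C&I\end{smallmatrix}\right)$ act by $(s,B)\mapsto(s,B+C)$, so $\mathcal L_1$ is closed under partial derivatives. If $\mathcal L_1\ne0$, it therefore contains a nonzero constant pair. It remains to show that all constant solutions lie in $\mathcal L_0$.

For a constant solution, $h(v,v)=0$ for all $v$. So $h$ is a linear combination of $2\times2$ minors of $dB$. Let $\xi_0$, $\xi_{ij}$ and $\xi_{ik,jl}$ be the linear forms on $V$ whose values at $\phi(B)$ are $1$, $B_{ij}$ and $B_{ij}B_{kl}-B_{il}B_{kj}$. The quadratic forms

$$
\xi_0^2\qquad\text{and}\qquad\xi_{ij}\xi_{kl}-\xi_{il}\xi_{kj}-\xi_0\xi_{ik,jl} \tag{4.2}
$$

give the pairs $(1,0)$ and $(0,\ dB_{ij}dB_{kl}-dB_{il}dB_{kj})$. These span the constant solutions. ∎

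The case $\kappa=0$ needs one more ingredient, which is proved in the appendix.

**Lemma 4.3.** *If $\kappa=0$ in Lemma 4.1, then there is a smooth function $u$ on $D$ with $u''=2\rho\,g(v,v)$ for all $v$.*

**Theorem 4.4.** *Let $2\le p\le n-2$. A smooth Riemannian metric $g$ on a connected open set $\Omega\subset Gr(n,p)$ is update-geodesic if and only if it has the form (1.1) or (1.2). If $\Omega=Gr(n,p)$, then every such metric has the form (1.1) with $\kappa>0$.*

*Proof.* Sufficiency is Proposition 3.1. For necessity, first work on a convex set $D$ in a chart, and take $\rho,\kappa$ from Lemma 4.1. By (1.4) and (3.2),

$$
\Gamma_{\rho^2g}(v;z)=-\rho\,\partial_z\rho\;g(v,v). \tag{4.3}
$$

Suppose that $\kappa\ne0$. By (1.4), (4.1) and (4.3), the pair

$$
f=\rho^2,\qquad h=d\rho^2+\kappa\rho^2g
$$

solves (3.1). Lemma 4.2 gives $Q$ with $Q(\phi)=\rho^2$ and $Q(d\phi)=h$. Then $Q(\phi,d\phi)=\rho\,d\rho$, and so $g_Q=\kappa g$.

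Suppose that $\kappa=0$. Then $\rho''=0$, so $\rho$ is a polynomial that is affine on every rank-one line. Such functions are affine combinations of minors [7, Theorem 5.20]. Hence $\rho=\ell(\phi)$ for a linear form $\ell$. With $u$ from Lemma 4.3, the pair

$$
f=\rho u,\qquad h=\rho^2g+d\rho\,du
$$

solves (3.1), again by (1.4) and (4.3). For the corresponding form $Q$,

$$
\rho^2\,Q\Big(d\frac\phi\rho\Big)=h-\frac{d\rho}{\rho}\,df+\frac{f}{\rho^2}\,d\rho^2=\rho^2g,
$$

which is (1.2).

Now cover $\Omega$ by such sets. The constant $\kappa$ is the sectional curvature of the submanifolds $\{\mathcal S\supset\mathcal H\}$, so it agrees on overlaps. By (3.2), the functions $\rho$ of two overlapping local formulas, written in a common chart, differ by a constant factor. Their polynomials $Q(\xi(X))$, or $\ell(\xi(X))$, are therefore proportional for all $X$. Each formula is thus regular on the domain of the other, and the two agree there by analyticity. Since $\Omega$ is connected, one formula holds throughout.

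If $\Omega=Gr(n,p)$, then $\{\mathcal S\supset\mathcal H\}\cong\mathbb{RP}^m$ is compact, has constant curvature $\kappa$, and has a finite fundamental group. The Cartan–Hadamard theorem forces $\kappa>0$. ∎

**Remark 4.5.** No finite-dimensional classification holds for symmetric rank-one updates of symmetric matrices $G$. Let $\tau=\operatorname{tr}G$, and let $\lambda(\tau)>1$ be any smooth function. The metric $g=\lambda(\operatorname{tr}(dG^2)-d\tau^2)+\lambda^2d\tau^2$ satisfies $\Gamma_g(v;z)=(\lambda'/\lambda)\,g(v,z)$ for every symmetric $v$ of rank one.

### Number of parameters

**Corollary 4.6.** *The smooth update-geodesic Riemannian metrics on $Gr(n,p)$ form a family of dimension*

$$
\binom np^2-\binom n{p-1}\binom n{p+1}+\binom n{p-2}\binom n{p+2}-\binom n{p-3}\binom n{p+3}.
$$

*Proof.* Such a metric determines $\kappa>0$ and the ray through $(\rho^2,\ d\rho^2+\kappa\rho^2g)$ in $\mathcal L$, and it is determined by them. The positivity of $Q(\xi)$ and of $g_Q$ is an open, nonempty condition. So the dimension of the family is $\dim\mathcal L$.

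The module $\operatorname{Sym}^2V^*$ is the sum, over $j\ge0$, of the irreducible Schur modules with two columns of lengths $p+2j$ and $p-2j$ [10, §15.4]. The forms (4.2) lie in the summands $j=0$ and $j=1$, respectively, and have nonzero images in $\mathcal L$. By the argument of Step 3, these images generate $\mathcal L$. So $\mathcal L$ is the sum of these two modules. The module with columns of lengths $r\ge s$ has dimension $\binom nr\binom ns-\binom n{r+1}\binom n{s-1}$. ∎

### Subspace distance

**Corollary 4.7.** *Let $g=\kappa^{-1}g_Q$ be a metric of the form (1.1) on $Gr(n,p)$. Put $\xi=\xi(X)$ and $\xi_{new}=\xi(X+ab^T)$. The curve $\operatorname{ran}(X+tab^T)$, $0\le t\le1$, has length $\theta/\sqrt\kappa$, where*

$$
\theta=\arccos\frac{Q(\xi,\xi_{new})}{\sqrt{Q(\xi)Q(\xi_{new})}}.
$$

*If $Q$ is positive semidefinite, the distance between its endpoints is $\min(\theta,\pi-\theta)/\sqrt\kappa$.*

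*Proof.* The vector $\xi(X+tab^T)$ is affine in $t$. On the plane of the pencil, $Q$ is positive definite and $g_Q$ measures angles. If $Q$ is semidefinite, the Plücker map into the round projective space $\mathbb P(V/\ker Q)$ preserves $g_Q$-lengths. In that space, the shorter arc of a line is minimizing. ∎

The distance formula can fail badly without semidefiniteness.

**Proposition 4.8.** *On $Gr(6,2)$ there are update-geodesic Riemannian metrics of arbitrarily small diameter in which every update has its canonical length.*

*Proof.* Identify $\mathbb R^6$ with $\mathbb C^3$. Let $\omega$ be the Kähler form, put $\varphi=\omega^2/2$, and set

$$
Q_t(\xi)=\|\xi\|^2-t\,\varphi(\xi\wedge\xi),\qquad 0<t<1.
$$

On Plücker vectors, $Q_t(\xi)=\|\xi\|^2$. Take orthonormal $u_1,u_2$ and a tangent vector $(d_1,d_2)$ with $d_i\perp u_1,u_2$. The value of $g_{Q_t}$ on this vector is

$$
\|d_1\|^2+\|d_2\|^2+2t\,\varphi(u_1,u_2,d_1,d_2).
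$$

Wirtinger's inequality gives $|\varphi(u_1,u_2,d_1,d_2)|\le\|d_1\|\|d_2\|$, so $g_{Q_t}$ is positive definite. It equals the canonical metric on rank-one directions.

Let $W\subset\mathbb C^3$ be a complex two-dimensional subspace. On $W$, the form $\varphi$ is the volume form. In terms of self-dual and anti-self-dual parts,

$$
Q_t=(1-t)\|\xi_+\|^2+(1+t)\|\xi_-\|^2\qquad\text{on }\Lambda^2W.
$$

The unit Plücker vectors are those with $\|\xi_+\|=\|\xi_-\|=1/\sqrt2$. With $\xi_-$ fixed, we can therefore move $\xi_+$ anywhere on its sphere along a path of length at most $\delta=\pi\sqrt{(1-t)/2}$.

The complex lines in $W$ are the planes with $\xi_+=\pm\omega|_W/2$. Reversing the sign of $\xi_+$ gives the orthogonal complement in $W$. Hence every real plane is within $\delta$ of a complex line, and orthogonal complex lines are within $\delta$ of each other. Any two complex lines in $\mathbb C^3$ are orthogonal to a common third. So the diameter is at most $4\delta$, which tends to zero as $t\to1$. ∎

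For $t>31/32$, the diameter is less than $\pi/2$, although every pencil has length $\pi$. By Corollary 4.7, no semidefinite form represents these metrics.

## 5. Update-geodesic Finsler metrics

A Finsler metric $L$ is assumed to be reversible, strongly convex, and smooth away from the zero section. We use two published results.

**(F1) Crofton formula** [15, 2]. Let $N\ge2$. If all lines are geodesics of a Finsler metric on $\mathbb{RP}^N$, then lengths are given by $\int\#(\gamma\cap H)\,d\mu(H)$ for a smooth signed measure $\mu$ on the hyperplanes $H$. Conversely, every smooth positive $\mu$ defines such a metric.

**(F2) Spectrum of the cosine transform** [14, Theorem 5.10]. Let $1\le p\le n/2$. The $SO(n)$-components of $L^2(Gr(n,p))$ have highest weights $(2k_1,\dots,2k_p)$ with $k_1\ge\dots\ge k_p\ge0$. For $n=2p$, the last entry may also be $-2k_p$. On these components, the integral operator with kernel $|\det Z^TU|^\alpha$, $\alpha\ge0$, has the eigenvalues

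$$
\eta(\alpha)\,(-1)^{k_1+\dots+k_p}\prod_{j=1}^p\frac{((1-j-\alpha)/2)_{k_j}}{((n+1-j+\alpha)/2)_{k_j}}.
$$

Here $(x)_k$ is the rising factorial and $\eta(\alpha)$ is the mean of the kernel.

Differentiating at $\alpha=0$ shows that, for $k\neq0$, the kernel $\log|\det Z^TU|$ has the eigenvalues

$$
\lambda_k=\pm\frac{(k_1-1)!}{2\,(n/2)_{k_1}}\prod_{j=2}^p\frac{((1-j)/2)_{k_j}}{((n+1-j)/2)_{k_j}}. \tag{5.1}
$$

For $p\le2$, these numbers are nonzero, and $1/\lambda_k=O(k_1^n)$ by Stirling's formula. In that case, every smooth function is, up to a constant, the logarithmic transform of a smooth function.

Let $|\partial_t|$ be the operator on $\mathbb R/\pi\mathbb Z$ that multiplies $e^{2ikt}$ by $2|k|$. For a measure $\mu$ on hyperplanes $\ker\ell$ with $\|\ell\|=1$, put

$$
\Phi_\mu(\xi)=-\frac1\pi\int\log|\ell(\xi)|\,d\mu(\ell),\qquad\|\xi\|=1.
$$

We use smooth measures on all hyperplanes of a subspace of $V$, or on the hyperplanes $\det Z^TU=0$ with $[Z]\in Gr(n,p)$. In both cases $\Phi_\mu$ is a convolution with an integrable kernel, so it is smooth.

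Along a pencil (1.3), almost every $\ell$ restricts to a nonzero multiple of $\sin(t-t_\ell)$. The series $\log|2\sin t|=-\sum_{k\ge1}k^{-1}\cos2kt$ gives $-\frac1\pi|\partial_t|\log|\sin t|=\delta_0-\frac1\pi$. Hence the crossing times $t_\ell$ have the density

$$
\frac1\pi\int d\mu+|\partial_t|(\Phi_\mu\circ\gamma). \tag{5.2}
$$

**Theorem 5.1.** *Let $2\le p\le n-2$, and let $L$ be an update-geodesic Finsler metric on $Gr(n,p)$. There are a unique $c>0$ and a smooth function $\Phi$, unique up to a constant, such that on every pencil (1.3)*

$$
L(\dot\gamma)=c+|\partial_t|(\Phi\circ\gamma). \tag{5.3}
$$

*Conversely, every smooth $\Phi$ occurs, with every sufficiently large $c$.*

The theorem describes $L$ in rank-one directions only.

*Proof.* For each pencil $\gamma$, let $c_\gamma$ be the mean of $L(\dot\gamma)$. Let $\Phi_\gamma$ be the solution of $|\partial_t|\Phi_\gamma=L(\dot\gamma)-c_\gamma$ with mean zero. As a function on the pencil, it does not depend on the origin or orientation of $t$. A rank-one tangent vector $v$ is tangent to exactly one pencil $\gamma$. Put $\sigma(v)=d\Phi_\gamma(v)$, which depends smoothly on $v$.

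Let $\Pi$ be a projective plane inside one of the projective spaces $\{\mathcal S\supset\mathcal H\}$ or $\{\mathcal S\subset\mathcal Y\}$. Its lines are pencils, so (F1) applies to $L|_\Pi$. By (5.2), all lines of $\Pi$ have the same $c_\gamma$, and $\sigma|_\Pi$ is an exact one-form.

Any two vectors $q_1w^T,q_2w^T$ are tangent to a common $\Pi$, and so are $qw_1^T,qw_2^T$. Thus $\sigma(qw^T)$ is bilinear, and $\sigma$ extends to a smooth one-form on $Gr(n,p)$. Its differential vanishes on all rank-one spaces, so it vanishes identically, as in Lemma 4.1. The fundamental group of $Gr(n,p)$ is finite, so $\sigma=d\Phi$.

Passing from $q_1w_1^T$ through $q_1w_2^T$ to $q_2w_2^T$ shows that all pencils through a point have the same $c_\gamma$. Any two subspaces are joined by a chain of pencils. This proves (5.3), and it also proves uniqueness.

For the converse, extend $\Phi$ smoothly to $\mathbb P(V)$. By the case $p=1$ of (5.1), the extension equals $\Phi_\mu$ up to a constant, for some smooth $\mu$. Adding a multiple of the invariant measure changes $\Phi_\mu$ only by a constant. For large $c$, we can therefore make $\mu$ positive with total mass $\pi c$. Restrict the resulting metric (F1) to $Gr(n,p)$ and apply (5.2). ∎

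The converse used all hyperplanes of $V$. The most natural ones are $\det Z^TU=0$, which express that $[U]$ meets the complementary subspace $[Z]^\perp$ nontrivially. We say that $L$ *counts crossings* if there is a smooth signed measure $\mu$ on $Gr(n,p)$ such that every pencil arc $[U(t)]$ has length

$$
\mu\{[Z]\mid\det Z^TU(t)=0\text{ for some }t\}.
$$

**Corollary 5.2.** *If $\min(p,n-p)=2$, every update-geodesic Finsler metric on $Gr(n,p)$ counts crossings. If $\min(p,n-p)\ge3$, there are update-geodesic Riemannian metrics, arbitrarily close to the canonical one, that do not.*

*Proof.* By passing to orthogonal complements, assume that $p\le n/2$. By (5.2) and Theorem 5.1, $L$ counts crossings exactly when $\Phi-\Phi_\mu$ is constant for some $\mu$, since the total mass can be adjusted freely. For $p=2$, this equation is solvable by (5.1).

Let $p\ge3$. We first check that a metric $g_Q$ has $c=1$ and $\Phi=-\frac12\log Q(\xi)$ for $\|\xi\|=1$. After a shift of $t$, the function $Q(\xi(t))$ on a pencil is proportional to $|1-re^{2it}|^2$ with $0\le r<1$. The speed is then

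$$
\frac{1-r^2}{|1-re^{2it}|^2}=1+2\sum_{k\ge1}r^k\cos2kt=1-\tfrac12|\partial_t|\log Q(\xi(t)).
$$

Let $C$ have the columns $e_{2j-1}+ie_{2j}$, $1\le j\le p$. Put $\chi=\det(C^TU)^2$, which is a complex quadratic form in $\xi$. The function $\chi^2$ is a highest weight vector with $k=(2,\dots,2)$. For this $k$, the factor $j=3$ in (5.1) contains $(-1)_2=0$. So $\chi^2$ is orthogonal to every $\Phi_\mu$ and to the constants.

Now take $Q=\|\xi\|^2+\varepsilon\operatorname{Re}\chi$. For small $\varepsilon$, the tensor $g_Q$ is a metric, and $\Phi=-\frac12\log(1+\varepsilon\operatorname{Re}\chi)$. Functions of different weights are orthogonal, so

$$
\langle\Phi,\chi^2\rangle=\frac{\varepsilon^2}{16}\|\chi^2\|_{L^2}^2+O(\varepsilon^3).
$$

This is nonzero for small $\varepsilon\neq0$. ∎

## 6. Relation to existing work

**Projective differential geometry.** On a single rank-one space, the curvature computation in Lemma 4.1 is the classical proof of Beltrami's theorem. The additional work is to join these spaces together and to determine the metric in directions of higher rank. Passing to a metric cone is a familiar device in the theory of geodesically equivalent metrics [12].

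**Overdetermined systems.** The symbol criterion in Lemma 4.2 is standard; see [16]. Step 3 is a highest weight argument of Borel–Weil type. Lemma 4.3 is an exactness statement of the kind supplied by Bernstein–Gelfand–Gelfand resolutions [4], and the appendix proves it directly. Modifying a quadratic form by a four-form, as in Proposition 4.8, is Thorpe's device from the study of curvature operators [17].

**Integral geometry.** Theorem 5.1 rests on the Busemann–Pogorelov solution of Hilbert's fourth problem. The vanishing in (5.1) is analogous to the known non-surjectivity of the cosine transform with $\alpha=1$ [1]. That begins at $\min(p,n-p)=2$, while for the logarithmic kernel it begins at $3$.

## Appendix A. Proof of Lemma 4.3

Write $\mathbb R^{m\times p}=E\otimes F$ and $\mathcal R=\mathbb R[\partial_{ij}]$. Let $J\subset\mathcal R$ be the ideal generated by

$$
J_2=\operatorname{span}\{\partial_v^2\}=\operatorname{span}\{\partial_{ij}\partial_{kl}+\partial_{il}\partial_{kj}\}\cong S^2E\otimes S^2F.
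$$

Define a linear map $T$ by $T(\partial_x\partial_y)=2\rho\,g(x,y)$. We must solve $qu=T(q)$ for all $q\in J_2$.

The Ehrenpreis–Malgrange theorem [11, §7.6] concerns systems $q_iu=T_i$ with constant coefficients and smooth right-hand sides on a convex open set. It states that a smooth solution exists if and only if $\sum r_iT_i=0$ for every relation $\sum r_iq_i=0$ in $\mathcal R$. We find generators for these relations and check them.

*Generators.* Choose a monomial order with $\partial_{il}\partial_{kj}>\partial_{ij}\partial_{kl}$ whenever $i<k$ and $j<l$. The monomials divisible by no leading term of the displayed quadrics are

$$
\partial_{i_1j_1}\cdots\partial_{i_rj_r},\qquad i_1<\dots<i_r,\quad j_1<\dots<j_r.
$$

Under differentiation at $B=0$, they are dual to the minors of $B$, and $J$ annihilates all minors. So these monomials are independent modulo $J$, and the quadrics form a Gröbner basis.

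By Schreyer's theorem [9, Theorem 15.10], the relations are generated by those coming from pairs of basis elements. A pair whose leading monomials share a variable gives a relation of degree three. For a coprime pair, one may use the trivial relation $q_1q_2-q_2q_1=0$.

*Relations of degree three.* These form the kernel of the multiplication map $(E\otimes F)\otimes J_2\to\mathcal R_3$. By the Pieri and Cauchy formulas [10], its source and target are

$$
(S^3E\oplus S^{21}E)\otimes(S^3F\oplus S^{21}F)
$$

and

$$
(S^3E\otimes S^3F)\oplus(S^{21}E\otimes S^{21}F)\oplus(\Lambda^3E\otimes\Lambda^3F).
$$

By the count of monomials above, the image has codimension $\binom m3\binom p3$. Schur's lemma then shows that the kernel is

$$
(S^{21}E\otimes S^3F)\oplus(S^3E\otimes S^{21}F).
$$

Consider the relations $x\otimes\partial_y\partial_z-y\otimes\partial_x\partial_z$ with $x,y,z\in P_b$, for all $b$. They span a nonzero submodule of the first summand, which is irreducible, so they span that summand. Likewise, the spaces $P^a$ give the second summand. The map $T$ satisfies these relations by the last assertion of Lemma 4.1.

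*Trivial relations.* By bilinearity, it suffices to show that $\partial_z^2T(\partial_v^2)=\partial_v^2T(\partial_z^2)$ when both $v$ and $z$ have rank one. Equation (3.2) can be written as

$$
\rho^2\partial_zg(v,v)=2\,\partial_v\big(\rho^2g(v,z)\big).
$$

Since $\kappa=0$, we have $\partial_z^2\rho=0$. Therefore

$$
\rho\,\partial_z^2\big(\rho\,g(v,v)\big)=\partial_z\big(\rho^2\partial_zg(v,v)\big)=2\,\partial_v\partial_z\big(\rho^2g(v,z)\big).
$$

The right-hand side is symmetric in $v$ and $z$. So $T$ satisfies all relations, and $u$ exists. ∎
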